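# The Interferometer Size Needed for Quantum-Limited Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherent field in $N$ modes can be estimated from photon counts, without a reference beam, at a mean-square error of about one per mode. Networks of small interferometers have been proposed as a way to reach this quantum limit. Here we determine how small the interferometers can be. For fixed networks in which each detector receives light from at most $L$ modes, we find the best worst-case Cramér–Rao bound exactly, for every $N$ and $L$. It approaches the quantum limit if and only if $L/\ln N\to\infty$. Over all estimators and all photon numbers, the minimax error has order $N+(N/L)\ln N$. For Gaussian speckle the logarithm disappears, and we find the best asymptotic constant for each $L$. Two-mode interferometers matched to the mode intensities attain the quantum limit exactly.

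## Introduction

A sensor with no reference beam learns the phase of a mode by interfering it with other modes. Brady, Schulz and Wang [1] proposed building such a sensor from interferometers that each combine $L$ of the $N$ modes. They argued that, for Gaussian random fields, its Cramér–Rao bound approaches the quantum limit when first $N$ and then $L$ grow. In simulations with $L=5$ they came within 10% of the limit on megapixel fields. Their analysis concerns one family of networks and one family of fields. We ask what the best network of $L$-mode interferometers can guarantee.

The main contributions of this paper are:

1. an exact formula for the minimax Cramér–Rao bound, which shows that $L\gg\ln N$ is necessary and sufficient for quantum-limited measurement of all fields;
2. matching bounds of order $N+(N/L)\ln N$ on the minimax mean-square error itself, allowing biased estimators and arbitrarily dim modes;
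3. the best average bound for speckle as $N\to\infty$, for every fixed $L$; and
4. a two-mode network, set by the intensities alone, that is exactly quantum limited.

The unrestricted problem is well understood. The optical limit is derived in [1, 2], and corresponds to the bounds of Hayashi [3] and of Gill and Massar [4] for pure quantum states. The uniformly random measurement attains it at every state [3]. A finite measurement can attain it at a chosen state [5], or adaptively [6], but not at every state [7]. Recent work bounds the *Fisher floor*, the information retained at the worst state in the worst direction, for designs and random bases [8–11]. These constructions place no limit on the number of modes reaching a detector. For $L$-mode networks we find that the best floor is $(L-1)/(2N-2)$. The floor alone would therefore guarantee only an error of order $N^2/L$, and we need to control the whole Fisher spectrum.

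Sparse and local measurements also have a history in phase retrieval. Alexeev et al. [12] recover a signal from pairwise interference along a graph. Iwen, Merhi and Perlmutter [13] show that local measurements are poorly conditioned, and Cheng et al. [14] relate stability to the connectivity of a signal-dependent graph. We know of no earlier determination of the optimal photon-limited error under a limit on interferometer size.

Several of our tools are borrowed. Averaging a design over a symmetry group is standard in experimental design [15]. Our estimator uses medians of means [16], as in shadow estimation [17]. The gap estimate (13) is analogous to known estimates for iterated importance resampling [18].

## Measurements and Fisher Information

This section sets out the model and proves the first three results. Throughout, $j=\sqrt{-1}$, $2\le L\le N$, and $\lesssim$ and $\gtrsim$ hide absolute constants. A *group* is a set $S$ of $L$ modes. We put

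$$
K=\binom{N-1}{L-1},\qquad \gamma=\frac{L-1}{N-1},\qquad\text{so that}\quad \frac{L}{2N}\le\gamma\le\frac LN .
$$

Each mode lies in $K$ groups, and each pair of modes lies in $\gamma K$ groups.

The field is $x\in\mathbb C^N$, with intensities $w_n=|x_n|^2$. A *network* is a finite measure $\mu$ on nonzero vectors $a\in\mathbb C^N$ that conserves energy:

$$
\int aa^\dagger\,d\mu(a)=I .
$$

The detections form a Poisson process with intensity $|y|^2d\mu(a)$, where $y=a^\dagger x$. A *finite* network is one of finite support. It amounts to a matrix $A$ with $A^\dagger A=I$, as in [1]. An *$L$-mode network* is one in which every $a$ has at most $L$ nonzero entries. Its connections, splitting ratios and number of detectors are otherwise arbitrary.

The global phase cannot be observed, so we measure error by

$$
\operatorname{dist}(\hat x,x)=\min_\theta\|\hat x-e^{j\theta}x\| .
$$

### Cramér–Rao Lower Bound

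Call $x$ *regular* if $y\ne0$ for $\mu$-almost every $a$. If all $w_n>0$, Fubini's theorem shows that almost every choice of phases is regular. Statements about Fisher information refer to regular fields.

As computed in [1], the information in a direction $h\in\mathbb C^N$ is

$$
J(h)=4\int\frac{(\operatorname{Re}\bar y\,a^\dagger h)^2}{|y|^2}\,d\mu
=2\|h\|^2+2\operatorname{Re}(h^\dagger C\bar h),\qquad
C=\int aa^T\frac{y^2}{|y|^2}\,d\mu . \tag{1}
$$

The matrix $C$ is symmetric, $\|C\|\le1$, and $C\bar x=x$. Takagi's factorization gives $C=\sum_k\sigma_ku_ku_k^T$, with orthonormal $u_k$, singular values $1=\sigma_1\ge\dots\ge\sigma_N$, and $u_1=x/\|x\|$. The eigenvalues of $J$ along $u_k$ and $ju_k$ are $2(1\pm\sigma_k)$. After removing the global-phase direction $jx$, the trace of $J^{-1}$ is

$$
B(\mu,x)=\frac14+\sum_{k=2}^N\phi(\sigma_k),\qquad \phi(t)=\frac1{1-t^2}. \tag{2}
$$

We set $\phi(1)=\infty$ and $\phi(t)=1$ for $t<0$, so that $\phi$ is convex and nondecreasing. The quantum limit is $B=N-3/4$. It consists of the usual $N-1$, plus $1/4$ for the unknown total amplitude.

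We need two averaging facts.

*Averaging over one phase.* Let $c_n=C_{nn}\bar x_n^2/w_n$ and $\beta_n=\sum_{l\ne n}\bar a_lx_l$. If the phase of $x_n$ is uniform and everything else is fixed, then

$$
E[1-c_n]=\int\min\left\{|a_n|^2,\ \frac{|\beta_n|^2}{w_n}\right\}d\mu . \tag{3}
$$

To see this, note that for $a_n\neq0$ the integrand of $c_n$ is $|a_n|^2(1+tz)/(1+t\bar z)$, where $t=|\beta_n|/|a_nx_n|$ and $z$ is uniform on the unit circle. Expanding a geometric series shows that the ratio has mean $1-t^2$ for $t<1$ and mean zero for $t>1$. At $t=1$ the ratio equals $z$.

*Averaging over labels and phases.* Let $U$ be a uniformly random permutation matrix with independent uniform phases. Let $\nu$ be the average image of an $L$-mode network $\mu$ under $a\mapsto U^\dagger a$. Then $|a_k|^2d\nu$ is a probability measure, invariant under permutations that fix $k$. Under it, the other modes present in $a$ number at most $L-1$, and given their number they form a uniformly random set. Hence, for $i\ne k$,

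$$
\int|a_k|^2\,\mathbf 1\{a_i\ne0\}\,d\nu\le\gamma,\qquad
\int|a_k|^2\,\mathbf 1\{a_1=\dots=a_{k-1}=0\}\,d\nu\ge p_k, \tag{4}
$$

where

$$
p_k=\binom{N-k}{L-1}\Big/\binom{N-1}{L-1}.
$$

In particular, $p_1=1$ and $p_2=1-\gamma$.

### Arbitrary Fields

**Result 1.** *Over all $L$-mode networks,*

$$
\min_\mu\ \sup_x B(\mu,x)=R(N,L):=\frac14+\sum_{k=2}^N\frac1{1-p_k^2}. \tag{5}
$$

*Finite networks come arbitrarily close to this value. Uniformly in $N$ and $L$,*

$$
R(N,L)=N-\frac34+\frac1{2\gamma}\ln\frac1\gamma+O\!\left(\frac1\gamma\right). \tag{6}
$$

*Consequently, as $N\to\infty$, $R(N,L)/N\to1$ if and only if $L/\ln N\to\infty$.*

*The lower bound.* The hard fields have widely separated intensities. A mode of such a field reveals its phase only where it meets a brighter mode.

Fix a vector $r$ with positive entries. The information at $r$ is linear in the network, and the trace of the inverse is convex on positive semidefinite forms. Measuring $Ur$ with $a$ is the same as measuring $r$ with $U^\dagger a$. Therefore

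$$
\sup_xB(\mu,x)\ge E\,B(\mu,Ur)\ge B(\nu,r).
$$

Take $r_k=\epsilon^k$ and let $\epsilon\to0$. If $k$ is the first index with $a_k\ne0$, then $y^2/|y|^2\to\bar a_k^2/|a_k|^2$. Because $\nu$ is invariant under changes of phase, the expression $a_na_l\bar a_k^2/|a_k|^2$ averages to zero unless $n=l=k$. By dominated convergence, $C$ tends to a diagonal matrix whose $k$th entry is the second integral in (4). That entry is at least $p_k$, so (2) gives $\sup_xB\ge R(N,L)$.

*An optimal network.* Define the *uniform network* as follows. Each group $S$ has weight $1/K$, and within it $a$ is uniform on the sphere of radius $\sqrt L$ in $\mathbb C^S$. Let $x_S$ be $x$ with its entries outside $S$ set to zero, and let $v_S=x_S/\|x_S\|$. Then

$$
C=\frac1K\sum_Sv_Sv_S^T. \tag{7}
$$

Indeed, by unitary invariance it suffices to compute a group's contribution when $v_S$ is a coordinate vector. That is the phase average just used.

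Changing the phases of $x$ does not change the singular values of (7). We may therefore take $x\ge0$, so that $C$ is real and positive semidefinite. Let $P$ project onto eigenvectors for its $m$ smallest eigenvalues, and let $P_S$ be the principal submatrix of $P$ on $S$. The eigenvalues of $P_S$ lie in $[0,1]$, so the smallest of them is at least their product. It follows that

$$
\sum_{k>N-m}\sigma_k=\frac1K\sum_Sv_S^TPv_S
\ \ge\ \frac1K\sum_S\det P_S
=\frac1K\binom mL=\sum_{k>N-m}p_k. \tag{8}
$$

Here the sum of the principal $L\times L$ minors of $P$ is the $L$th elementary symmetric function of its eigenvalues, which is $\binom mL$. The last equality is $\sum_{i<m}\binom i{L-1}=\binom mL$.

Equality holds in (8) when $m=N$, and $\sigma_1=p_1=1$. Thus, for every field, $(\sigma_2,\dots,\sigma_N)$ is majorized by $(p_2,\dots,p_N)$. Sums of a convex function respect majorization [19], so $B\le R(N,L)$. This proves (5).

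Majorization also gives $\sigma_2\le1-\gamma$. The lower-bound argument applies equally to the least eigenvalue of $J/4$ away from $jx$, since that eigenvalue is concave in the network. The best Fisher floor is therefore exactly $\gamma/2$.

*Finite networks.* Approximate Haar measure on $L\times L$ unitaries weakly by finitely supported probability measures. Use the columns of these unitaries as the detectors of each group, which conserves energy exactly.

The integrand of $C$ is bounded, and is jointly continuous in $(a,x_S)$ except where $y=0$. For each unit vector $x_S$, that exceptional set has uniform measure zero. Hence a group's contribution approaches its value in (7) along every convergent sequence of unit vectors $x_S$. By compactness, the convergence is uniform over regular fields. Since $\sigma_2\le1-\gamma$ in the limit, $B$ also converges uniformly.

*The size of $R$.* The number $p_{i+1}$ is the probability that a random $(L-1)$-subset of $N-1$ modes avoids $i$ given modes. Thus $1-i\gamma\le p_{i+1}\le(1-\gamma)^i$, and

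$$
\frac1{2i\gamma}-1\le\phi(p_{i+1})-1\le\frac1{e^{2i\gamma}-1}\le\frac1{2i\gamma}.
$$

The terms with $i\le1/\gamma$ sum to $\ln(1/\gamma)/(2\gamma)+O(1/\gamma)$. The remaining terms are nonnegative and are bounded by a geometric series with sum $O(1/\gamma)$. This proves (6).

If $L/\ln N\to\infty$, the excess in (6) is $o(N)$. If $L=O(\ln N)$ along a subsequence, the excess there is $(1+o(1))N\ln N/(2L-2)$, which is not $o(N)$. ∎

### Finite Photon Counts

The Cramér–Rao bound applies to unbiased estimators, and the fields used above have an extreme dynamic range. Nor does it guarantee an attainable error when some modes contain few photons. The next result removes these qualifications, at the cost of constant factors.

**Result 2.** *Over all $L$-mode networks and all estimators,*

$$
N+\frac NL\ln N\ \lesssim\ \inf_{\mu,\hat x}\ \sup_{x\in\mathbb C^N}E\operatorname{dist}^2(\hat x,x)\ \lesssim\ N+\frac NL\ln N. \tag{9}
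$$

*A finite network achieves the upper bound. For each integer $2\le\lambda\le N$, the fields with $\|x\|^2\le\lambda N$ already force an error $\gtrsim(N/L)\ln\lambda$.*

*The lower bound.* Take $x=Ur$ with $r_k^2=\lambda N/(2k^2)$, so that $\|x\|^2\le\lambda N$. Reveal to the estimator the permutation and the value of the brightest mode. Let $\tilde x$ be $\hat x$ rotated to have the correct phase at that mode. This rotation differs from the optimal one by a factor within $2\operatorname{dist}(\hat x,x)/r_1$ of $1$. Hence

$$
\|\tilde x-x\|\le\left(1+2\|r\|/r_1\right)\operatorname{dist}(\hat x,x)\le4\operatorname{dist}(\hat x,x).
$$

Fix $k\ge2$, let $n$ be the position of the $k$th brightest mode, and put $q_k=E[1-c_n]$. By (3) and Jensen's inequality over the other phases,

$$
q_k\le\int\min\Big\{|a_k|^2,\ \sum_{i\ne k}|a_i|^2\frac{k^2}{i^2}\Big\}\,d\nu .
$$

In particular, $q_k\le1$. Now use the first term of the minimum when $a_k=0$ or some mode $i<k$ is present, and the second term otherwise. By (4),

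$$
q_k\le\gamma(k-1)+\gamma\sum_{i>k}\frac{k^2}{i^2}\le2k\gamma .
$$

Let $x'$ be $x$ with the phase of $x_n$ advanced by $\delta$, where $\delta^2=\min\{1,1/(r_k^2q_k)\}$. The fields $x$ and $x'$ have the same distribution and the same revealed information. Put $H=\int(|y|-|y'|)^2d\mu$. The derivative of $|y|$ with respect to this phase has squared $L^2(\mu)$ norm

$$
J(jx_ne_n)/4=r_k^2(1-\operatorname{Re}c_n)/2 .
$$

Cauchy–Schwarz then gives $EH\le\delta^2r_k^2q_k/2\le1/2$.

The two Poisson laws have Hellinger affinity $e^{-H/2}$. By Le Cam's inequality [20], their overlap $\int\min(dP_x,dP_{x'})$ is at least half the squared affinity. Its mean is therefore at least $e^{-1/2}/2$. Averaging the errors at $x$ and $x'$ gives

$$
E|\tilde x_n-x_n|^2\gtrsim r_k^2\delta^2=\min\{r_k^2,\ 1/q_k\}.
$$

For $2\le k\le\lambda$, the minimum is at least $N/(2kL)$. Summing gives an error $\gtrsim(N/L)\ln\lambda$. When $\lambda=N$, every term is also at least $1/2$, which completes the lower bound in (9).

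*A network for the upper bound.* Send half of the light to direct detection. Send the rest to a network in which each group has weight $1/K$ and $a$ is uniform on $\{\pm1,\pm j\}^S$.

Assign each detection at random to one of three data sets. The data sets are independent, and each is a full-strength measurement of $x/\sqrt6$ by both parts of the network. At a cost of a factor 6, we may assume that each measures $x$.

We first construct a linear statistic and show how a bound on its variance yields an estimate. We then apply this to dyadic blocks of modes, sorted by brightness.

*A linear statistic.* Fix a set $T$ of at most $N/(2L)$ modes. For $n\ne l$, call a group *admissible* if it contains $n$ and $l$ and no other member of $T$. A random group containing $n$ and $l$ contains any given third mode with probability at most $L/N$. At least half of these groups are therefore admissible. Put

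$$
g_{nl}=\frac{K}{\#\{\text{admissible groups}\}}\le\frac{4N}L .
$$

Let $Z_{nl}$ be the sum of $g_{nl}a_n\bar a_l$ over detections in admissible groups. Let $Z_{nn}$ be the direct count of mode $n$. Then $Z$ is Hermitian and $EZ=xx^\dagger$. We claim that

$$
\operatorname{Var}(u^\dagger Zu)\lesssim\frac NL\,\|u\|^2\sum_n|u_n|^2(w_n+b),\qquad b=\frac LN\sum_{i\notin T}w_i. \tag{10}
$$

To see this, write the contribution of one detection in $S$ as $f=\sum_{n\ne l}F_{nl}a_n\bar a_l$. Here $F_{nl}=g_{nl}\bar u_nu_l$ if $S$ is admissible for $(n,l)$, and $F_{nl}=0$ otherwise. Expand

$$
fy=\sum_{n\ne l}\sum_{i\in S}F_{nl}x_i\,a_n\bar a_l\bar a_i .
$$

Distinct monomials here are orthonormal. Each monomial with $i\ne n$ occurs at most twice. The terms with $i=n$ give $\bar a_l$ the coefficient $\sum_nF_{nl}x_n$. By Cauchy–Schwarz, $E_a|fy|^2\le3\|F\|_F^2\|x_S\|^2$.

The mean of $\|x_S\|^2$ over admissible groups is at most $w_n+w_l+2b$. The variance formula for Poisson sums now bounds the left side of (10) by

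$$
\sum_n|u_n|^4w_n+3\sum_{n\ne l}g_{nl}|u_nu_l|^2(w_n+w_l+2b),
$$

which proves the claim.

*From variance to error.* Let $\Lambda$ be a known $d\times N$ matrix, and let $v=\Lambda x$. We construct an estimator $\hat v$, requiring no knowledge of the numbers $s,t\ge0$, such that

$$
\sup_{\|u\|=1}\operatorname{Var}(u^\dagger\Lambda Z\Lambda^\dagger u)\le s(\|v\|^2+t)
\quad\Longrightarrow\quad
E\operatorname{dist}^2(\hat v,v)\lesssim ds+t. \tag{11}
$$

Take a $1/4$-net of the unit sphere in $\mathbb C^d$ with at most $81^d$ points. Divide the detections at random into $k=4d+1$ independent parts. For each $u$ in the net, compute $k\,u^\dagger\Lambda Z\Lambda^\dagger u$ from each part, and let $M_u$ be the median. Choose $\hat v$ to minimize $\max_u\big||u^\dagger\hat v|^2-M_u\big|$.

Each part has mean $|u^\dagger v|^2$ and variance at most $W=ks(\|v\|^2+t)$. Chebyshev's inequality and a union bound give, for $z\ge1$,

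$$
\Pr\Big[\max_u\big|M_u-|u^\dagger v|^2\big|>z\sqrt W\Big]\le81^d(2/z)^k\le(6/z)^k .
$$

The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on the net. Hence $\varepsilon=\|\hat v\hat v^\dagger-vv^\dagger\|$ is at most four times this maximum deviation. Since $k\ge5$, we obtain $E\varepsilon^2\lesssim W$.

Write $\delta=\operatorname{dist}(\hat v,v)$. The matrix $\hat v\hat v^\dagger-vv^\dagger$ has rank at most two, so

$$
2\varepsilon^2\ge\|\hat v\|^4+\|v\|^4-2|v^\dagger\hat v|^2
\ge\tfrac12\delta^2(\|\hat v\|^2+\|v\|^2)
\ge\tfrac14\delta^2(\|v\|^2+\delta^2).
$$

Thus either $\delta^2\le t$ or $\delta^2\le8\varepsilon^2/(\|v\|^2+t)$. Taking expectations proves (11). If $\|v\|^2+t=0$, then $\varepsilon=0$ and there is nothing to prove.

*The estimator.* Suppose that $N\ge2L$, and let $m_0$ be the largest power of two not exceeding $N/(2L)$.

**Step 1: sort the modes.** Let $\hat w_n$ be the direct counts in the first data set, relabelled in decreasing order. Set

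$$
T=\{1,\dots,m_0\},\qquad \hat b=\frac LN\sum_{n>m_0}\hat w_n,\qquad \tau_*=\max\{\hat b,\hat w_{m_0}\}.
$$

For the analysis, define

$$
\Delta_n=\big(\sqrt{\hat w_n}-\sqrt{w_n}\big)^2,\qquad \Delta=\max_n\Delta_n+\frac LN\sum_n\Delta_n .
$$

The Poisson Chernoff exponent satisfies $k\ln(k/w)-k+w\ge(\sqrt k-\sqrt w)^2$. Therefore $\Pr[\Delta_n\ge z]\le2e^{-z}$ and $E\Delta\lesssim L+\ln N$. We also have $w_n\le2\hat w_n+2\Delta_n$, $\hat w_n\le2w_n+2\Delta_n$, and $b\le2\hat b+2\Delta$.

**Step 2: estimate each block up to a phase.** Condition on Step 1 and use the second data set. For $\tau\ge\tau_*$, let $\Lambda_\tau$ be diagonal, with entries $\ell_n=1$ when $\hat w_n\le\tau$ and $\ell_n=\sqrt{\tau/\hat w_n}$ otherwise. The preceding inequalities give

$$
\ell_n^2(w_n+b)\le4(\tau+\Delta),\qquad
\ell_n^2w_n\ge\tfrac12\min\{\hat w_n,\tau\}-\Delta_n .
$$

By (10), if $\Lambda$ consists of rows of $\Lambda_\tau$, the variance in (11) is $\lesssim(N/L)(\tau+\Delta)$. We use this in two ways.

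(a) For each power of two $m<m_0$ with $\hat w_m>\tau_*$, take $\tau=\hat w_m$ and keep the first $2m$ rows. Then $\|v\|^2\ge m\tau/2-m\Delta$. Hence (11) applies with $d=2m$, $s\lesssim N/(Lm)$ and $t=m\Delta$. The error is $\lesssim N/L+m\Delta$, and $v$ agrees with $x$ on $m<n\le2m$.

(b) Take $\tau=\tau_*$ and keep all rows. Since

$$
\sum_n\min\{\hat w_n,\tau_*\}\ge\max\Big\{m_0\hat w_{m_0},\ \frac NL\hat b\Big\}\ge\frac N{4L}\tau_*,
$$

we have $\|v\|^2\ge(N/L)(\tau_*/8-\Delta)$. Hence (11) applies with $d=N$, $s\lesssim1$ and $t=N\Delta/L$. The error is $\lesssim N+N\Delta/L$, and $v$ agrees with $x$ on the dim set $\mathcal D=\{n:\hat w_n\le\tau_*\}$.

The sets $\mathcal D$ and $\{1\}\setminus\mathcal D$, together with the blocks $(m,2m]\setminus\mathcal D$ from (a), partition the modes. Restrict each estimate to its part. Let $V$ be the complex span of these vectors and $e_1$, and let $P_V$ project onto $V$. Then $\dim V\lesssim\ln N$. Within $V$ each part can be given its own phase, so summing the errors gives

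$$
E\|x-P_Vx\|^2\lesssim N+\frac NL\ln N+\frac NL\,E\Delta\lesssim N+\frac NL\ln N .
$$

**Step 3: join the blocks.** Condition on $V$ and use the third data set, with $T$ empty. Let the columns of $\Lambda^\dagger$ be an orthonormal basis of $V$. By (10), the variance in (11) is $\lesssim(N/L)\|x\|^2$. We may thus take $s\lesssim N/L$ and $t=\|x-P_Vx\|^2$. The estimate $\hat x=\Lambda^\dagger\hat v$ has conditional error

$$
\lesssim\frac NL\dim V+\|x-P_Vx\|^2 .
$$

Taking expectations proves (9). If $N<2L$, use only Step 3, with $V=\mathbb C^N$. ∎

### Speckle Fields

We now let the $x_n$ be independent circular Gaussian variables, as in [1]. Since $B$ does not depend on scale, we take $Ew_n=1$. Define

$$
\psi(w)=1-\frac{L-1}{w}\left(1-e^{-w/(L-1)}\right),\qquad
\kappa_L=\int_0^\infty\frac{e^{-w}\,dw}{1-\psi(w)^2}.
$$

The integral is finite because $\phi(\psi(w))$ grows at most linearly.

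**Result 3.** *For fixed $L$, over all $L$-mode networks,*

$$
\lim_{N\to\infty}\ \inf_\mu\ \frac{E\,B(\mu,x)}N=\kappa_L. \tag{12}
$$

*The all-groups network of [1] achieves this limit after a fraction $N^{-1/6}$ of its light is diverted to the uniform network.*

*The lower bound.* Put $G=C-xx^T/\|x\|^2$. Its singular values $s_k(G)$ are $\sigma_2,\dots,\sigma_N,0$. The moduli of the diagonal entries of a matrix are weakly majorized by its singular values [19]. Hence

$$
B+\frac34=\sum_k\phi(s_k(G))\ge\sum_n\phi(|G_{nn}|)\ge\sum_n\phi\Big(\operatorname{Re}c_n-\frac{w_n}{\|x\|^2}\Big).
$$

Given $w_n=w$, the variable $|\beta_n|^2$ in (3) is distributed as $(\|a\|^2-|a_n|^2)\xi$, where $\xi$ is exponential with mean one. Summing over the at most $L$ modes present in $a$ gives

$$
\sum_n\min\Big\{|a_n|^2,\ \frac{(\|a\|^2-|a_n|^2)\xi}w\Big\}\le\|a\|^2\min\Big\{1,\frac{(L-1)\xi}w\Big\}.
$$

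The last minimum has mean $1-\psi(w)$, and $\int\|a\|^2d\mu=N$. Therefore

$$
\frac1N\sum_nE[c_n\mid w_n=w]\ge\psi(w).
$$

For $N\ge3$ we also have $E[w_n/\|x\|^2\mid w_n=w]\le w/(N-2)$. Jensen's inequality now gives, for every network,

$$
E\,B\ge N\int_0^\infty e^{-w}\,\phi\Big(\psi(w)-\frac w{N-2}\Big)\,dw-\frac34 .
$$

The integral increases to $\kappa_L$ as $N\to\infty$.

*The upper bound.* The network of [1] measures each group with a Fourier interferometer having $Q\ge L$ outputs. Its nonzero entries all have modulus $(QK)^{-1/2}$. Write $C^0$ and $G^0$ for its matrices, and let $D$ be diagonal with $D_{nn}=\psi(w_n)x_n^2/w_n$. Equation (3) gives $E[C^0_{nn}\mid x_n]=D_{nn}$.

The entry $C^0_{nn}$ averages $K$ terms of modulus at most one, one for each group containing $n$. Given $x_n$, two terms are independent unless their groups share another mode. This happens for at most a fraction $(L-1)\gamma$ of the pairs. The off-diagonal entries of $C^0$ have modulus at most $\gamma$. Thus

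$$
E\|C^0-D\|_F^2\le2N(L-1)\gamma\le2L^2,\qquad E\|G^0-D\|_F^2\lesssim L^2 .
$$

We must still exclude singular values very close to one. Let $G^1$ belong to the uniform network, and put $\rho=N\max_nw_n/\|x\|^2$. For positive $x$ and a real unit vector $h\perp x$, equation (7) and Lagrange's identity give

$$
1-h^TCh=\frac1K\sum_S\frac{\sum_{n<l\in S}(h_nx_l-h_lx_n)^2}{\|x_S\|^2}
\ge\frac{\gamma\|x\|^2}{L\max_nw_n}\ge\frac1{2\rho}. \tag{13}
$$

Hence $\|G^1\|\le1-1/(2\rho)$ for any phases of $x$.

Diverting a fraction $\eta$ of the light gives $G=(1-\eta)G^0+\eta G^1$. Weyl's inequality gives $s_k(G)\le(1-\eta)s_k(G^0)+\eta\|G^1\|$. By concavity of $1-t^2$,

$$
\phi(s_k(G))\le\Phi(s_k(G^0)),\qquad
\Phi(t)=\frac1{(1-\eta)(1-t^2)+\eta/(2\rho)} .
$$

On $[0,1]$, the function $\Phi$ is at most $\phi/(1-\eta)$ and has Lipschitz constant at most $8\rho^2/\eta^2$. Mirsky's inequality [19] states that $\sum_k(s_k(X)-s_k(Y))^2\le\|X-Y\|_F^2$. It yields

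$$
B\le\frac1{1-\eta}\sum_n\phi(\psi(w_n))+\frac{8\rho^2}{\eta^2}\sqrt N\,\|G^0-D\|_F .
$$

Since $\rho$ is independent of $\|x\|$, we have $E\rho^4\le E\max_nw_n^4\lesssim\ln^4N$. With $\eta=N^{-1/6}$, Cauchy–Schwarz gives

$$
E\,B/N\le\kappa_L+O(LN^{-1/6}\ln^2N).\qquad∎
$$

## Example Measurement Systems

This section evaluates the bounds for the interferometer sizes considered in [1], and then treats adjustable networks.

For $L=2$, partial fractions reduce (5) to

$$
R(N,2)=\frac34+\frac{N-1}2\sum_{i=1}^{2N-3}\frac1i .
$$

Numerical evaluation of (5) and (12) gives the following optimal bounds per mode.

| $L$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Worst field, $N=2^{20}$ | 7.57 | 4.18 | 3.07 | 2.52 |
| Speckle average, $N\to\infty$ | 1.21 | 1.07 | 1.04 | 1.02 |

For large speckle fields, three-mode interferometers are necessary and sufficient to come within 10% of the quantum limit. The same guarantee for every megapixel field requires about 50 modes per interferometer. Adding detectors or changing connections cannot lower either requirement.

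These penalties apply to networks chosen before the intensities are known.

**Result 4.** *For any positive intensities $w_1,\dots,w_N$, there is a finite two-mode network with $B=N-3/4$ at every regular field having those intensities.*

To see this, put $\pi_n=w_n/\|x\|^2$ and let $\omega$ be a primitive cube root of unity. Use the detectors

$$
\sqrt{\pi_n}\,e_n\quad(1\le n\le N),\qquad
\frac{\sqrt{\pi_l}\,e_n+\omega^q\sqrt{\pi_n}\,e_l}{\sqrt3}\quad(n<l,\ q=0,1,2).
$$

They conserve energy because $\sum_l\pi_l=1$. The two arms of each interferometer carry equal intensities, since $\pi_lw_n=\pi_nw_l$.

Write $z_n=x_n/|x_n|$. The output of a pair detector is a positive multiple of $z_n+\omega^{-q}z_l$, so $y^2/|y|^2=\omega^{-q}z_nz_l$. Summing over $q$, the pair contributes nothing to the diagonal of $C$, and contributes $\sqrt{\pi_n\pi_l}\,z_nz_l$ to $C_{nl}$. Direct detection contributes $\pi_nz_n^2$ to $C_{nn}$. Therefore $C=xx^T/\|x\|^2$, and (2) gives $B=N-3/4$. ∎

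At a regular field, $B$ is continuous in the splitting ratios. Ratios learned by direct detection during a vanishing fraction of a long exposure therefore give the same bound in the limit. No preliminary estimate of the phases is needed.

## Discussion

The required interferometer size depends on what is known about the intensities. If they are known, two modes suffice exactly. If they follow speckle statistics, a fixed size costs the factor $\kappa_L$. If they are arbitrary, the size must grow faster than $\ln N$. The logarithm arises because the $k$th brightest mode may meet a brighter one in only about a fraction $kL/N$ of its light. The resulting errors form a harmonic series, and (8) shows that, for the uniform network, no field does worse.

Our optimal networks use all $\binom NL$ groups, and we have not tried to minimize their number of detectors. The estimator in Result 2 searches an exponentially large net, and its constant is not sharp. The exact minimax constant at finite photon numbers remains open, as does the extension of (5) to partially coherent fields.
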